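# Generalization of Langevin Dynamics in the Interpolation Regime: The Area Law Holds Far from the Gibbs Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative entropy of a Gibbs posterior is an area under the curve of its training error against the inverse temperature. Maurer, Mirzaei and Pontil turn this area law into a generalization bound and apply it heuristically to networks trained by Langevin Monte Carlo. We prove the area law for Langevin dynamics itself, for smooth networks with one hidden layer and arbitrary labels. For up to $d^2$ generic inputs in dimension $d$, a width nearly linear in the sample size suffices. From polylogarithmic to stretched-exponential times, the training error, the relative entropy and, for the square loss, the test predictions are those of a Gaussian process posterior. Convergence to the Gibbs posterior is not the reason. In the same regime we exhibit a problem on which the Gibbs posterior has vanishing test error, while Langevin dynamics interpolates and has a test loss no better than that of the zero function.

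## 1 Introduction

A wide neural network fits random labels as well as meaningful ones, so its final training error says little about its test error. Maurer, Mirzaei and Pontil (2025), henceforth MMP, locate the missing information in the training errors at higher temperatures. For the Gibbs posterior, the area under the temperature curve of these errors is exactly the complexity term of the PAC-Bayesian theorem.

In practice the curve is measured with Langevin Monte Carlo (LMC). To transfer their bound, MMP need LMC to be close to the Gibbs posterior. They find the available convergence guarantees inadequate and proceed under a calibration assumption. This leaves two questions. Does the measured area equal the relative entropy of the distribution that the algorithm really produces? And is that distribution close to the Gibbs posterior?

For smooth networks with one hidden layer, the first answer is yes and the second is in general no. Our contributions are the following.

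- We determine the training error and the relative entropy of Langevin dynamics started from the prior, and show that they obey the area law (Theorem 3.1). This yields the bound of MMP with no calibration factor and no mixing assumption. Nothing is assumed about the labels beyond a bounded loss at zero.
- For the square loss we determine the predictions on new inputs (Theorem 3.3).
- For tanh networks with the logistic loss, we show that the dynamics can remain asymptotically singular to the Gibbs posterior for a stretched-exponential time, with the opposite generalization behavior (Theorem 4.1).

The underlying idea is that a Gibbs posterior can fit structured data by making a few neurons very large, and the dynamics does not find these states. Although the weights travel far from their initial values, every neuron stays near the path it would follow without data. The hidden layer therefore keeps its kernel, and the output layer equilibrates with respect to that kernel. In short:

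*Langevin dynamics obeys the area law because it equilibrates within the kernel phase, whether or not the Gibbs posterior lives there.*

We first survey related work and fix the model. We then present the bounds and compare the dynamics with the Gibbs algorithm. The appendix contains the notation, the standard facts we use, and the remaining proofs.

### 1.1 Related literature

The use of the area in generalization bounds is due to MMP; see also Ujváry et al. (2023). Harel et al. (2025) bound the relative entropy of Langevin dynamics at all times by $O(\beta)$, which is uninformative when the inverse temperature $\beta$ exceeds the sample size $n$. The closest finite-width result we know is by Tsipory et al. (2026). They bound the training loss from above for deep networks whose width is at least of order $\beta n$, with $\beta$ at least of order $n$. We treat one hidden layer, but obtain asymptotic equalities at nearly linear width.

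Gibbs posteriors of very wide networks approach Gaussian process posteriors (Neal, 1996; Hron et al., 2020). Naveh et al. (2021) use this to describe noisy gradient descent at equilibrium, and Avidan et al. (2023) give a non-rigorous dynamical theory at infinite width. Sampling from network posteriors is studied by McDonald and Barron (2024) and Tiwary et al. (2026). Theorem 4.1 shows that no argument based on convergence to the Gibbs posterior can cover our range of widths. Metastability of Langevin dynamics is known in other models (Ben Arous et al., 2020; Bandeira et al., 2023), and first-order transitions to feature learning are predicted by Rubin et al. (2024).

Two ideas in our proofs are borrowed. We compare trajectories by a leave-one-out argument in the manner of Ma et al. (2020), leaving out neurons instead of examples. We also use that Fisher information becomes small without mixing (Balasubramanian et al., 2022), which forces well-behaved conditional distributions into equilibrium (Liu et al., 2024).

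## 2 The PAC-Bayesian bound and the model

The sample consists of $n\ge 8$ i.i.d. pairs $(x_i,y_i)$, where the $x_i$ are unit vectors in $\mathbb R^d$. A hypothesis $h=(W,a)$ consists of $m$ neurons $\theta_j=(w_j,a_j)\in\mathbb R^{d+1}$ and computes
$$f_h(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(w_j\cdot x).$$
The prior $\pi$ is standard Gaussian. We make two assumptions throughout.

- The activation satisfies $\mathbb E_{g\sim\mathcal N(0,1)}\sigma(g)=0$ and $\|\sigma^{(k)}\|_\infty\le C_\sigma^{k+1}k!$ for all $k\ge0$. Examples are tanh, erf and sin.
- The loss $\ell(z,y)\ge0$ is smooth in $z$, with $0\le\partial_z^2\ell\le1$ and $\ell(0,y)\le1$. Examples, for $|y|\le 1$, are the logistic loss $\ln(1+e^{-yz})$ and the square loss $(z-y)^2/2$.

The training loss is $\hat L(h)=\frac1n\sum_i\ell(f_h(x_i),y_i)$, and the Gibbs posterior is $G_\beta=Z_\beta^{-1}e^{-\beta\hat L}\pi$. We write $L_{01}$ and $\hat L_{01}$ for the true and empirical errors in any fixed loss with values in $[0,1]$, and $\kappa$ for the relative entropy of two Bernoulli variables.

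**Theorem 2.1** (Maurer, 2004; Rivasplata et al., 2020). *For any data-dependent distribution $\nu$, with probability at least $1-\delta$ in the sample,*
$$\kappa\big(\mathbb E_\nu\hat L_{01},\mathbb E_\nu L_{01}\big)\le\frac{\mathrm{KL}(\nu,\pi)+\ln(2\sqrt n/\delta)}n .$$
*The same holds, with the probability also over a single draw $h\sim\nu$, if the expectations are removed and $\mathrm{KL}(\nu,\pi)$ is replaced by $\ln\frac{d\nu}{d\pi}(h)$.*

The area law (MMP, Lemma 3.1) is the identity
$$\mathrm{KL}(G_\beta,\pi)=\int_0^\beta\big(\mathbb E_{G_\gamma}\hat L-\mathbb E_{G_\beta}\hat L\big)\,d\gamma. \tag{1}$$

Let $P_0$ be the centered Gaussian process with kernel $\mathbb E_w[\sigma(w\cdot x)\sigma(w\cdot x')]$, and let $K$ be its covariance matrix on the inputs. Its posterior is $P_\beta\propto e^{-\beta\hat L}P_0$, with mean training loss $\Lambda(\beta)=\mathbb E_{P_\beta}\hat L$. Identity (1) also holds for this family.

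## 3 Bounds for Langevin dynamics

Both layers are trained by
$$dh_t=-\big(h_t+\beta\nabla\hat L(h_t)\big)dt+\sqrt2\,dB_t,\qquad h_0\sim\pi. \tag{2}$$
This is the continuous Langevin dynamics of MMP, with time rescaled by $\beta$. The law of $h_t$ given the sample is $\nu_{\beta,t}$.

The inputs enter only through
$$D=n\,\sup_{|\omega|=1}\sum_{i=1}^n(x_i\cdot\omega)^4\in[n,n^2].$$
Our condition involves a free parameter $Q$:
$$Q\ge\max\{C_0,\ln m\},\qquad m\ge Q^{C_0}D,\qquad 0\le\beta\le Qn,\qquad 1\le T\le e^{Q}. \tag{W}$$
The error term is
$$\varepsilon=Q^{C_1}\Big(\frac Dm+\frac1T+\frac1n\Big)^{1/4}.$$

**Theorem 3.1.** *There are constants $C_0,C_1$, depending only on $\sigma$, such that the following hold for every sample satisfying (W).*

*(i) $\beta\,\mathbb E_{\nu_{\beta,T}}|\hat L-\Lambda(\beta)|\le\varepsilon n$.*

*(ii) $|\mathrm{KL}(\nu_{\beta,T},\pi)-\mathrm{KL}(P_\beta,P_0)|\le\varepsilon n$.*

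*(iii) $|\mathrm{KL}(\nu_{\beta,T},\pi)-A|\le\varepsilon n$, where $A$ is the measured area*
$$A=\int_0^\beta\big(\mathbb E_{\nu_{\gamma,T}}\hat L-\mathbb E_{\nu_{\beta,T}}\hat L\big)\,d\gamma .$$

Inserting (iii) in Theorem 2.1 gives the generalization bound.

**Corollary 3.2.** *With probability at least $1-\delta$, if the sample satisfies (W), then*
$$\kappa\big(\mathbb E_{\nu_{\beta,T}}\hat L_{01},\mathbb E_{\nu_{\beta,T}}L_{01}\big)\le\frac{A+\ln(2\sqrt n/\delta)}n+\varepsilon .$$

For the square loss we can identify the predictions themselves.

**Theorem 3.3.** *Take the square loss and $\beta\ge n/Q$. Draw $n$ further inputs, and compute $D$ from all $2n$ inputs. With probability at least $1-e^{-Q}$, if (W) holds, then $h\sim\nu_{\beta,T}$ and $g\sim P_\beta$ can be coupled so that*
$$\mathbb E\,\frac1n\sum_{i=1}^{2n}\big(f_h(x_i)-g(x_i)\big)^2\le\varepsilon .$$

**Remarks.**

1. For uniform inputs on the normalized hypercube, $D$ is of order at most $n+n^2/d^2$ (Fact F6). Suppose $n\le d^2$ and $\beta/n$ is polylogarithmic. Then $\varepsilon\to0$ already for $m=n\,\mathrm{polylog}\,n$ and $T=\mathrm{polylog}\,n$. For $m=n^{1+\tau}$ the description stays valid up to time $\exp(n^{c})$, where $c>0$ depends on $\tau$ and $\sigma$.

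2. The interpolation regime is included. Let $\lambda=\beta/n\ge2$, $K\succeq cI$ and $y_i=\pm1$. Testing the Gibbs variational principle with $\mathcal N(z,(K^{-1}+\lambda I)^{-1})$ gives
$$\beta\Lambda(\beta)\le\lambda\sum_i\ell(z_i,y_i)+\tfrac12z^\top K^{-1}z+\tfrac12\ln\det(I+\lambda K).$$
Take $z=y\ln\lambda$ for the logistic loss and $z=y$ for the square loss. Then $\Lambda(\beta)=O(\lambda^{-1}\ln^2\lambda)$, also for random labels.

3. MMP assume that the relative entropies for true and random labels have the same ratio as the measured areas. Part (iii) proves this asymptotically whenever both areas are much larger than $\varepsilon n$. It does not justify calibration factors below one, which also presuppose that the PAC-Bayesian theorem is tight.

4. Let $b$ be the drift in (2). By Girsanov's theorem, the relative entropy of the path of (2) with respect to its interpolated Euler scheme with step $\eta\le 1$ is at most $\frac14\int_0^T\mathbb E|b(h_t)-b(h_{\eta\lfloor t/\eta\rfloor})|^2dt$. The local Lipschitz constant of $b$ is polynomial in $m$ and $|a|$, so by (5) below this is at most $(md)^CT\eta$. Conclusions about bounded losses thus pass to the unadjusted Langevin algorithm with a number of steps polynomial in $m,d,T$ and the inverse accuracy.

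### 3.1 Conventions and two lemmata

Constants $C$ depend only on $\sigma$, and never on $C_0$. We write $x\lesssim y$ for $x\le Q^Cy$, and $\rho=\sqrt{D/m}$. By taking $C_0$ large, we make each of the finitely many expressions $Q^C\sqrt\rho$ below as small as needed.

A quantity is *negligible* if it is at most $e^{-Q^3/C}$. Since $m,T\le e^Q$, this property survives taking roots and multiplying by $(mT)^C$. Negligible quantities are smaller than $1/m$.

Let $X$ be the matrix with rows $x_i$, so that $1\le\|X\|^2\le\min\{n,\sqrt D\}$. Let $\Phi(W)$ have columns $\sigma(Xw_j)/\sqrt m$, and put
$$K_W=\Phi(W)\Phi(W)^\top,\qquad f(h)=\Phi(W)a,\qquad V(z)=\frac\beta n\sum_i\ell(z_i,y_i).$$
The energy is $H(h)=V(f(h))=\beta\hat L(h)$, and $r=\nabla V(f(h))$. We use only that $V\ge0$ is smooth and convex, with $\nabla^2V\preceq QI$ and $V(0)\le Qn$. These properties imply
$$|\nabla V|^2\le2QV,\qquad V(z)\le2Qn+Q|z|^2,\qquad z\cdot\nabla V(z)\ge-Qn. \tag{3}$$

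For $v\in\mathbb R^n$ let $u_v(w)=v\cdot\sigma(Xw)/\sqrt m$. Then $\partial_{a_j}H=u_r(w_j)$ and $\nabla_{w_j}H=a_j\nabla u_r(w_j)$. By Cauchy–Schwarz,
$$|u_v|\le C\rho|v|,\qquad|\nabla u_v|\le\frac{C\|X\||v|}{\sqrt m},\qquad\|\nabla^2u_v\|\le\frac{C\rho|v|}{\sqrt n}. \tag{4}$$
By (3), the drift of $|a_t|^2$ is at most $4m-2|a_t|^2$. Itô's formula therefore shows that (2) does not explode and that
$$\sup_t\mathbb E|a_t|^{2p}\le C_pm^p\qquad\text{for every }p\ge1. \tag{5}$$

**Lemma 3.4.** *Let $\|\Phi\|_F^2\le Cn$, let $P(da)\propto e^{-V(\Phi a)-|a|^2/2}da$, and put $\xi(a)=\Phi^\top\nabla V(\Phi a)$. For every $g$ in the Sobolev space of $P$,*
$$\int|\xi|^2g^2\,dP\le4\int|\nabla g|^2dP+CQn\int g^2dP .$$

*Proof.* By density we may take $g$ smooth with compact support. Integration by parts gives
$$\int|\xi|^2g^2dP=\int\big[(\operatorname{div}\xi-a\cdot\xi)g^2+2g\,\xi\cdot\nabla g\big]dP .$$
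Here $\operatorname{div}\xi\le Q\|\Phi\|_F^2$, and $-a\cdot\xi\le Qn$ by (3). Finally $2g\,\xi\cdot\nabla g\le\frac12|\xi|^2g^2+2|\nabla g|^2$. ∎

For $S\succeq0$ and $|s|\le\frac12$ define the free energy $U_s(S)=-\ln\mathbb E_{z\sim\mathcal N(0,S)}e^{-(1+s)V(z)}$.

**Lemma 3.5.** *(i) If $\operatorname{tr}S\le Cn$, then $0\le U_s(S)\lesssim n$. If also $\pm(S-K)\preceq Q^C\rho(K+I)$, then $|U_s(S)-U_s(K)|\lesssim\rho n$.*

*(ii) $|U_s(K)-U_0(K)-s\beta\Lambda(\beta)|\lesssim s^2n$.*

*Proof.* (i) The first claim follows from Jensen's inequality and (3). For the second, absorb the factor $1+s$ into $V$. Let $S'$ lie on the segment from $K$ to $S$, and let $\mathbb E'$ refer to $\mathcal N(0,S')$ tilted by $e^{-V}$. By Gaussian interpolation, the derivative of the free energy along the segment is
$$\tfrac12\big\langle S-K,\ \mathbb E'[\nabla^2V-\nabla V\nabla V^\top]\big\rangle .$$
Since $K+I\preceq2(S'+I)$, its absolute value is $\lesssim\rho\,\big(n+\mathbb E'[\nabla V^\top(S'+I)\nabla V]\big)$. Lemma 3.4 with $\Phi=S'^{1/2}$ and $g=1$ gives $\mathbb E'[\nabla V^\top S'\nabla V]\lesssim n$. The mean energy $\mathbb E'V$ is at most the free energy, so (3) gives $\mathbb E'|\nabla V|^2\lesssim n$.

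(ii) The derivative of $U_s(K)$ at $s=0$ is $\beta\Lambda(\beta)$. The second derivative at $s$ is $-\operatorname{Var}V(K^{1/2}\zeta)$, where $\zeta\in\mathbb R^n$ has density proportional to $e^{-(1+s)V(K^{1/2}\zeta)-|\zeta|^2/2}$. By F5, the variance of $(1+s)V+|\zeta|^2/2$ is at most $n$. By F1, integration by parts and (3), $\operatorname{Var}(|\zeta|^2/2)\le\mathbb E|\zeta|^2\le n+2Qn$. Hence $\operatorname{Var}V\lesssim n$. ∎

### 3.2 Stability of the neurons

The *free process* $h^0$ solves (2) with $\beta=0$, using the same initial value and Brownian motion as $h$. Its neurons $\theta_j^0$ are independent stationary Ornstein–Uhlenbeck processes. The next proposition is the core of the argument and is proved in Appendix C.

**Proposition 3.6.** *Assume (W).*

*(i) Outside an event of negligible probability, $|\theta_j(t)-\theta_j^0(t)|\lesssim\rho$ for all $j$ and all $t\le T$.*

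*(ii) For each $t\le T$, outside an event of negligible probability, $h_t=(W,a)$ satisfies*
$$\pm(K_W-K)\preceq Q^C\rho\,(K+I), \tag{6}$$
$$\max_j\,(1+a_j^2)\,|\nabla u_r(w_j)|^2\lesssim\rho^2+|\nabla_aH|^2/m. \tag{7}$$

If $K\succeq cI$ and $m<n$, then $K_W$ is singular and no small relative error is possible in (6). The width is therefore optimal for this proposition, up to logarithms, when $D=O(n)$.

### 3.3 Proof of Theorem 3.1

Drop the index $\beta$ and put
$$F(t)=\mathrm{KL}(\nu_t,\pi)+\mathbb E_{\nu_t}H=\mathrm{KL}(\nu_t,G)-\ln Z .$$
This function is nonnegative and non-increasing, with $F(0)\lesssim n$. Its rate of decrease is the Fisher information of $\nu_t$ relative to $G$. Writing a superscript $W$ for marginals, the chain rule gives
$$F(t)=\mathrm{KL}(\nu_t^W,\pi^W)+\mathbb E\,\mathrm{KL}\big(\nu_t(\cdot|W),G(\cdot|W)\big)+\mathbb E\,U_0(K_W). \tag{8}$$
By (6) and Lemma 3.5, for every $t\le T$,
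$$|\mathbb E\,U_0(K_W)-U_0(K)|\lesssim\rho n. \tag{9}$$

**Step 1: at some time both entropies in (8) are small.** Choose $t\le T$ at which the Fisher information is $\lesssim n/T$. Let $p=d\nu_t/dG$ and $J(W)=\mathbb E[|\nabla\ln p|^2\,|\,W]$, so that $\mathbb EJ\lesssim n/T$. The measure $G(\cdot|W)$ is 1-strongly log-concave, so by F1 the second term of (8) is at most $\mathbb EJ/2$. Lemma 3.4, with $g^2$ the conditional density, gives
$$\mathbb E\big[|\nabla_aH|^2\,\big|\,W\big]\le J+CQn. \tag{10}$$

For the first term of (8), note that
$$\nabla\ln\frac{d\nu_t^W}{d\pi^W}=\mathbb E[\nabla_W\ln p-\nabla_WH\,|\,W].$$
Put $\xi_j=\nabla u_r(w_j)$ and $\alpha(W)=\max_j\mathbb E[(1+a_j^2)|\xi_j|^2\,|\,W]$. By (7) and (10),
$$\alpha\lesssim\rho^2+J/m+\alpha_0,$$
where $\alpha_0(W)$ is the contribution of the event on which (7) fails. By Cauchy–Schwarz and (5), $\mathbb E\alpha_0$ is negligible.

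Integration by parts in $a_j$ yields
$$\mathbb E[\nabla_{w_j}H\,|\,W]=\mathbb E[a_j\xi_j\,|\,W]=\mathbb E\big[\partial_{a_j}\xi_j+\xi_j\,\partial_{a_j}(\ln p-H)\,\big|\,W\big].$$
Since $|\partial_{a_j}r|\lesssim\sqrt{n/m}$, (4) gives $\sum_j|\partial_{a_j}\xi_j|^2\lesssim\|X\|^2n/m\le\rho^2n$. Apply Cauchy–Schwarz and (10) to the right-hand expression, and Jensen's inequality to the middle one. Taking the better of the two bounds,
$$\big|\mathbb E[\nabla_WH\,|\,W]\big|^2\lesssim\rho^2n+\alpha\min\{n+J,\,m\}\lesssim\rho^2n+J+m\alpha_0 .$$
The Gaussian log-Sobolev inequality now gives $\mathrm{KL}(\nu_t^W,\pi^W)\lesssim(\rho^2+1/T)n$.

**Step 2: passage to time $T$.** We have $F(T)\le F(t)$. Applying (8) and (9) at both times, we obtain
$$|F(T)-U_0(K)|+\mathbb E\,\mathrm{KL}\big(\nu_T(\cdot|W),G(\cdot|W)\big)\lesssim(\rho+1/T)\,n. \tag{11}$$

**Step 3: the training loss.** If $W$ satisfies (6) and $0<s\le\frac12$, Lemma 3.5 gives
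$$\ln\mathbb E_{G(\cdot|W)}e^{\pm s(H-\beta\Lambda(\beta))}=U_0(K_W)-U_{\mp s}(K_W)\mp s\beta\Lambda(\beta)\lesssim(\rho+s^2)n .$$
Apply the Donsker–Varadhan inequality conditionally on $W$, and use (11). The remaining $W$ contribute negligibly by (5). Hence
$$s\,\mathbb E_{\nu_T}|H-\beta\Lambda(\beta)|\lesssim(\rho+1/T+s^2)n+1 .$$
The choice $s=\frac14(\rho+1/T+1/n)^{1/2}$ proves (i).

**Step 4: the entropy and the area.** We have $\mathrm{KL}(\nu_T,\pi)=F(T)-\mathbb E_{\nu_T}H$ and $\mathrm{KL}(P_\beta,P_0)=U_0(K)-\beta\Lambda(\beta)$. So (i) and (11) prove (ii).

By (i), (ii) and identity (1) for $P_\beta$, it remains to bound $\int_0^\beta|\mathbb E_{\nu_{\gamma,T}}\hat L-\Lambda(\gamma)|\,d\gamma$. Both training losses are at most their prior means, which are at most $C$; for the dynamics this follows from $F(T)\le F(0)$. So the range $\gamma\le\rho n$ contributes at most $C\rho n$. On the rest we apply (i) at $\gamma$ and use $\int_{\rho n}^{Qn}d\gamma/\gamma\lesssim1$. Enlarging $C_1$ proves (iii). ∎

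## 4 Separation from the Gibbs algorithm

Let $x=\xi/\sqrt d$ with $\xi$ uniform on $\{\pm1\}^d$, and let $y=\xi_1\xi_2\xi_3$. Take $\sigma=\tanh$, the logistic loss, and $n=d^2$. Write $M(h)=\Pr\{yf_h(x)\le1\}$ for the true margin error, which bounds the classification error from above.

**Theorem 4.1.** *For every $\tau\in(0,\frac12)$ there is $c>0$ with the following property. Let $d^{2+\tau}\le m\le d^{3-\tau}$ and $n\le\beta\le d^cn$. As $d\to\infty$, with probability tending to one:*

*(i) A draw $h\sim G_\beta$ has $M(h)=o(1)$.*

*(ii) For all $t\le\exp(d^c)$, we have $M(h_t)\ge1/8$, and the true logistic loss of $h_t$ is at least $\ln2-o(1)$.*

*(iii) Theorem 3.1 applies with $\varepsilon=o(1)$ for $d^\tau\le T\le\exp(d^c)$. If $\beta/n\to\infty$, then $\mathbb E_{\nu_{\beta,T}}\hat L=o(1)$ for these $T$.*

*In particular, $\inf_{t\le\exp(d^c)}d_{TV}(\nu_{\beta,t},G_\beta)\to1$ in probability.*

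*Proof.* (i) Let $w^*=\sqrt d(e_1+e_2+e_3)$ and $s=w^*\cdot x\in\{\pm1,\pm3\}$. The label is an odd function of $s$. Since $\tanh(1)\tanh(\frac32)\ne\tanh(\frac12)\tanh(3)$, there are constants $b_1,b_2$ with
$$y=b_1\tanh(s)+b_2\tanh(s/2).$$

Put $k=\lceil\sqrt{m/d}\rceil$ and $R=6\sqrt m\,(\ln n)/k$, which is of order $\sqrt d\ln d$. Fix two disjoint groups of $k$ neurons. In group $l\in\{1,2\}$ require $|w_j-w^*/l|\le c'$ and $|a_j-b_lR|\le1$. For a small constant $c'$ and large $d$, these neurons together contribute at least $3\ln n$ to $yf_h(x)$ for every $x$. The requirement has prior probability at least $\exp(-Ck(d\ln d+R^2))$.

Given their inner weights, the other neurons contribute centered Gaussians of variance at most one. With probability at least $\frac12$, these are at most $\ln n$ in absolute value at all training inputs. Then all training margins are at least $2\ln n$, so $\beta\hat L\le1$. Thus for every sample
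$$-\ln Z_\beta\le C\sqrt{md}\,\ln^2d=o(n).$$
With $G_\beta$-probability at least $1-1/n$ we have $\beta\hat L(h)\le\ln n-\ln Z_\beta$, so the empirical margin error is $o(1)$. Also $\ln(dG_\beta/d\pi)\le-\ln Z_\beta$. The single-draw form of Theorem 2.1 with $\delta=1/n$ proves (i).

(ii) By F6, $D\le n\ln d$ with probability tending to one. So (W) holds with $Q=d^c$ and $T=e^Q$ if $c$ is small. With probability tending to one, the $4m$ scalar Ornstein–Uhlenbeck processes $a_j^0,w_{j1}^0,w_{j2}^0,w_{j3}^0$ stay in $[-Q,Q]$ up to time $e^Q$. By Proposition 3.6(i), the corresponding coordinates of $h_t$ stay in $[-2Q,2Q]$.

Fix $\xi_4,\dots,\xi_d$ and average over the eight values of $(\xi_1,\xi_2,\xi_3)$. The average of $y\sigma(w\cdot x)$ is a third-order difference, so it is at most $\|\sigma'''\|_\infty|w_1w_2w_3|d^{-3/2}$ in absolute value. The average of $yf_{h_t}(x)$ is therefore at most $CQ^4\sqrt{m/d^3}=o(1)$. At least one of the eight points has margin at most one, and Jensen's inequality gives the bound on the logistic loss.

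(iii) For small $c$ we have $\varepsilon=o(1)$. With probability tending to one, $|x_i\cdot x_l|\le C\sqrt{(\ln d)/d}$ for all $i\ne l$. The entrywise powers then satisfy $(XX^\top)^{\circ k}\succeq\frac12I$ for all $k\ge5$, by diagonal dominance. Since tanh is not a polynomial, it has a nonzero Hermite coefficient of some degree $k\ge5$. The expansion (12) below shows that the least eigenvalue of $K$ is bounded away from zero. Now use Remark 2 and Theorem 3.1(i).

The last assertion follows by applying (i) and (ii) to the set $\{h:M(h)\ge1/8\}$. ∎

## 5 Conclusion

For smooth networks with one hidden layer, the area measured by Langevin dynamics is its own relative entropy to the prior, up to $o(n)$. It therefore gives a valid generalization bound in the interpolation regime. The distribution being measured behaves like a Gaussian process posterior, and the Gibbs posterior of the network can be entirely different.

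The proofs do not cover ReLU activations, deeper networks, values of $\beta/n$ beyond a small power of $m/D$, or the large step sizes used in practice. These cases include the experiments of MMP.

## References

- Avidan, Y., Li, Q., and Sompolinsky, H. Connecting NTK and NNGP: a unified theoretical framework for wide neural network learning dynamics. 2023.
- Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- Balasubramanian, K., Chewi, S., Erdogdu, M., Salim, A., and Zhang, S. Towards a theory of non-log-concave sampling. COLT, 2022.
- Bandeira, A., Maillard, A., Nickl, R., and Wang, S. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Phil. Trans. R. Soc. A*, 2023.
- Ben Arous, G., Gheissari, R., and Jagannath, A. Algorithmic thresholds for tensor PCA. *Ann. Probab.*, 2020.
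- Fradelizi, M., Madiman, M., and Wang, L. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016.
- Harel, I., Wolanowsky, Y., Vardi, G., Srebro, N., and Soudry, D. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. NeurIPS, 2025.
- Hron, J., Bahri, Y., Novak, R., Pennington, J., and Sohl-Dickstein, J. Exact posterior distributions of wide Bayesian neural networks. 2020.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces.* Springer, 1991.
- Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., and Wu, D. Locally stationary distributions. FOCS, 2024.
- Ma, C., Wang, K., Chi, Y., and Chen, Y. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.
- Maurer, A. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.
- Maurer, A., Mirzaei, E., and Pontil, M. Generalization of Gibbs and Langevin Monte Carlo algorithms in the interpolation regime. arXiv:2510.06028, 2025.
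- McDonald, C. and Barron, A. Rapid Bayesian computation and estimation for neural networks via log-concave coupling. arXiv:2411.17667, 2024.
- Naveh, G., Ben David, O., Sompolinsky, H., and Ringel, Z. Predicting the outputs of finite deep neural networks trained with noisy gradients. *Phys. Rev. E*, 2021.
- Neal, R. *Bayesian Learning for Neural Networks.* Springer, 1996.
- Pisier, G. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- Rivasplata, O., Kuzborskij, I., Szepesvári, C., and Shawe-Taylor, J. PAC-Bayes analysis beyond the usual bounds. NeurIPS, 2020.
- Rubin, N., Seroussi, I., and Ringel, Z. Grokking as a first order phase transition in two layer networks. ICLR, 2024.
- Tiwary, N., Jhajharia, M., and Banerjee, A. Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578, 2026.
- Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
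- Tsipory, M., Gaash, O., Harel, I., Srebro, N., and Soudry, D. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.
- Ujváry, S., Flamich, G., Fortuin, V., and Hernández-Lobato, J. M. Estimating optimal PAC-Bayes bounds with Hamiltonian Monte Carlo. arXiv:2310.20053, 2023.
- Wu, L. A deviation inequality for non-reversible Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 2000.

# Appendix

## A Table of notation

| Notation | Brief description | Section |
|---|---|---|
| $G_\beta,\ P_\beta$ | Gibbs posteriors of the network and of the Gaussian process | 2 |
| $\Lambda(\beta)$ | mean training loss of $P_\beta$ | 2 |
| $\nu_{\beta,t}$ | law of Langevin dynamics | 3 |
| $D,\ Q,\ \rho$ | input parameter, free parameter, $\sqrt{D/m}$ | 3, 3.1 |
| $K,\ K_W$ | limiting and finite-width kernel matrices | 2, 3.1 |
| $V,\ H,\ r$ | energy of the outputs, energy of the weights, $\nabla V(f(h))$ | 3.1 |
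| $u_v(w)$ | $v\cdot\sigma(Xw)/\sqrt m$ | 3.1 |
| $h^0,\ h^k$ | free process, process with neuron $k$ left out | 3.2, C |

## B Standard facts

**F1** (Bakry et al., 2014). A 1-strongly log-concave measure $P$ satisfies $\operatorname{Var}_Pg\le\mathbb E_P|\nabla g|^2$ and $\mathrm{KL}(\nu,P)\le\frac12\mathbb E_\nu|\nabla\ln\frac{d\nu}{dP}|^2$. A Gaussian measure $P$ with covariance $\Sigma$ satisfies $\mathcal W_2^2(\nu,P)\le2\|\Sigma\|\,\mathrm{KL}(\nu,P)$, where $\mathcal W_2$ is the Wasserstein distance.

**F2** (Pisier, 1986). Under a standard Gaussian measure, $\|g-\mathbb Eg\|_p\le C\sqrt p\,\big\||\nabla g|\big\|_p$ for $p\ge2$.

**F3** (matrix Bernstein inequality; Tropp, 2012). Let $Z_j$ be independent $n\times n$ matrices with $0\preceq Z_j\preceq LI$, let $N=\sum_j\mathbb EZ_j$, and let $\omega>0$. With probability at least $1-2ne^{-s}$,
$$\pm\Big(\sum_jZ_j-N\Big)\preceq C\Big(\sqrt{Ls/\omega}+Ls/\omega\Big)(N+\omega I).$$
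This is the usual inequality after conjugation with $(N+\omega I)^{-1/2}$.

**F4** (Feynman–Kac bound; see Wu, 2000). Suppose $\Gamma\ge0$ and $\int\Gamma g^2dG\le\int|\nabla g|^2dG+b\int g^2dG$ for all $g$ in the Sobolev space of $G$. Then the stationary diffusion satisfies $\mathbb E\exp\int_0^1\Gamma(h_t)dt\le e^b$.

**F5** (Fradelizi et al., 2016). A log-concave density $p$ on $\mathbb R^n$ satisfies $\operatorname{Var}_p(\ln p)\le n$.

**F6** (Chevet's inequality and Gaussian comparison; Ledoux and Talagrand, 1991). An $n\times d$ matrix $\Xi$ of independent signs satisfies $\mathbb E\|\Xi\|_{2\to4}\le C(n^{1/4}+\sqrt d)$. For hypercube inputs this gives $\mathbb ED^{1/4}\le C(n+n^2/d^2)^{1/4}$.

## C Proof of Proposition 3.6

### C.1 Energy estimates

**Lemma C.1.** *For each $t\ge0$, outside an event of negligible probability,*
$$H(h_t)+H(h_t^0)\lesssim n,\qquad\int_t^{t+1}|\nabla_aH(h_s)|^2ds\lesssim n .$$

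*Proof.* Put $b=Q^5n$. Under $\pi$ and given $W$, each output is centered Gaussian with variance at most $C$. By (3), $\pi(H>b)$ is negligible, which settles the claim for $h_t^0$.

On $\{H\le b\}$ we have $\pi\le Ze^bG$. So for any event $E$ concerning the path,
$$\Pr(E)\le\pi(H>b)+Ze^b\,\Pr\nolimits_G(E),$$
where $\Pr_G$ refers to the stationary diffusion. The claim for $h_t$ follows from $Z\,G(H>2b)\le e^{-2b}$.

Integrating Lemma 3.4 over $W$ shows that F4 applies to $\Gamma=\frac14|\nabla_aH|^2$ with constant $CQn$. Hence the integral exceeds $12b$ with stationary probability at most $e^{CQn-3b}\le e^{-2b}$. Since $Z\le1$, the last claim follows. ∎

### C.2 The force on an independent neuron

**Lemma C.2.** *Let $w$ be standard Gaussian and $v$ fixed. Then $m\,\mathbb E|\nabla u_v(w)|^2\lesssim v^\top(K+I)v$, and outside an event of negligible probability,*
$$|u_v(w)|+|\nabla u_v(w)|\lesssim\frac{|K^{1/2}v|}{\sqrt m}+\frac{\rho|v|}{\sqrt n}.$$

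*Proof.* Let $c_k$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. The matrices $R_k=(XX^\top)^{\circ k}$ are positive semidefinite with trace $n$, and
$$K=\sum_kc_k^2R_k,\qquad m\,\mathbb E|\nabla u_v|^2=\sum_kk\,c_k^2\,v^\top R_kv. \tag{12}$$
For $s=\lceil Q\rceil$ we have $\sum_kk(k-1)\cdots(k-s+1)c_k^2=\mathbb E[\sigma^{(s)}(g)^2]\le(Cs)^{2s}$. Therefore
$$\sum_{k>Q^3}kc_k^2\le(Cs)^{2s}(Q^3/2)^{1-s}\le e^{-Q}\le1/n .$$
So $m\,\mathbb E|\nabla u_v|^2\le Q^3v^\top Kv+|v|^2$, which is the first claim.

Apply F2 with $p=Q^3$, first to $|\nabla u_v|$, whose Lipschitz constant is bounded in (4), and then to $u_v$, which has mean zero. Markov's inequality for the $p$-th moments gives the second claim. ∎

### C.3 Leaving out one neuron

For $1\le k\le m$ define a process $h^k$ with the same initial value and Brownian motion as $h$. Its $k$-th neuron is the free neuron $\theta_k^0$. Its other neurons follow (2) for the network with neuron $k$ deleted and the normalization $1/\sqrt m$ retained. Put
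$$\varphi_k=a_k^0\,\sigma(Xw_k^0)/\sqrt m,\qquad r^k=\nabla V\big(f(h^k)-\varphi_k\big).$$
Then $r^k$ is independent of $\theta_k^0$.

Call a time *good* if the following hold for all $j$ and all $v\in\mathbb R^n$:

- **(G1)** $|a_j^0|\lesssim1$ and $H(h)+H(h^0)\lesssim n$.
- **(G2)** $|u_{r^j}(w_j^0)|+|\nabla u_{r^j}(w_j^0)|\lesssim|K^{1/2}r^j|/\sqrt m+\rho|r^j|/\sqrt n$.
- **(G3)** $|v^\top(K_{W^0}-K)v|\lesssim\rho\,v^\top(K+I)v$ and $\sum_l|\nabla u_v(w_l^0)|^2\lesssim v^\top(K+I)v$.

Any fixed time is good outside an event of negligible probability. For (G1) use Gaussian tails and Lemma C.1. For (G2) use Lemma C.2 conditionally on $r^j$. For (G3) apply F3 to each of the two quadratic forms, with $L=Cn/m$, $\omega=1$ and $s=Q^3$; the mean of the second form is bounded by Lemma C.2.

Let $t_*$ be the first time at which $\max_{k\ge 1}|h-h^k|=\sqrt\rho$, or $T$ if there is no earlier such time. The $j$-th block of $h-h^j$ is $\theta_j-\theta_j^0$. So up to $t_*$,
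$$|\theta_j-\theta_j^0|\le\sqrt\rho,\qquad|\theta_j^k-\theta_j^0|\le2\sqrt\rho\qquad\text{for all }j,k. \tag{13}$$

The differences $h-h^k$, $0\le k\le m$, are continuously differentiable in time. By (3), (4) and (13), their norms and the norms of their derivatives are at most $m^C(1+\max_j|a_j^0|)^C$ up to $t_*$. The integral of any such bound over the bad times in $[0,T]$ has negligible expectation, by Cauchy–Schwarz. After discarding an event of negligible probability, we may therefore assume two things:

- Bad times contribute at most $1/m$ in total to each differential inequality below.
- The integral bound of Lemma C.1 holds for every integer $t\le T$.

Steps 1–3 concern good times $t\le t_*$. Put
$$q=\rho+|K^{1/2}r|/\sqrt m .$$

**Step 1: all local gradients are $\lesssim q$.** Since $\sigma$ is centered, the Gaussian Poincaré inequality gives $\|K\|\le C\|X\|^2$. Also
$$\|\Phi(W)-\Phi(W')\|_F\le C\|X\|\,|W-W'|/\sqrt m .$$
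With (G3) and (13), this gives $\|\Phi(W)\|\lesssim\|X\|$. Moreover $|a^k|\lesssim\sqrt m$ and $|\varphi_k|\lesssim\rho$. From
$$f(h)-f(h^k)=\Phi(W)(a-a^k)+\big(\Phi(W)-\Phi(W^k)\big)a^k$$
we conclude that $|r-r^k|\lesssim\|X\|$. By (3) and (G1), it follows that $|r|+|r^k|\lesssim\sqrt n$.

Since $\|X\|^2/\sqrt m\le\rho$, the right-hand side of (G2) is $\lesssim q$. Let $v\in\{r,r^1,\dots,r^m\}$ and $|w-w_j^0|\le2$. By (4),
$$|\nabla u_v(w)|\le|\nabla u_{r^j}(w_j^0)|+\frac{C\|X\||v-r^j|}{\sqrt m}+\frac{C\rho|v|}{\sqrt n}\lesssim q. \tag{14}$$
The function $H_v(h)=v\cdot f(h)=\sum_ja_ju_v(w_j)$ has a block-diagonal Hessian. By (4) and (14), for these $v$,
$$\|\nabla^2H_v\|\lesssim q\quad\text{on the segments from }h\text{ to }h^k,\ 0\le k\le m. \tag{15}$$

**Step 2: $q$ is controlled by the output-layer gradient.** By (G3), $|K^{1/2}r|^2\le2|\Phi(W^0)^\top r|^2+|r|^2$. The vectors $\Phi(W^0)^\top r$ and $\nabla_aH$ have entries $u_r(w_j^0)$ and $u_r(w_j)$. By (13) and (14), their distance is $\lesssim q\sqrt{m\rho}$. Hence
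$$q\le Q^C\rho+C|\nabla_aH|/\sqrt m+Q^C\sqrt\rho\,q .$$
The last term is at most $q/2$, so
$$q^2\lesssim\rho^2+|\nabla_aH|^2/m. \tag{16}$$
By Lemma C.1, the integral of $q^2$ over the good times $t\le t_*$ in any unit interval is $\lesssim\rho^2$.

**Step 3: contraction.** Fix $k\ge1$ and let $\Delta=h-h^k$. The noise cancels, and
$$\tfrac12\tfrac d{dt}|\Delta|^2=-|\Delta|^2-\Delta\cdot\big(\nabla H_r(h)-\nabla H_{r^k}(h^k)\big)-\Delta_k\cdot\nabla_{\theta_k}H_{r^k}(h^k).$$
The last term is $\lesssim q|\Delta|$ in absolute value, by (G1) and (G2). By Taylor's formula and (15),
$$\Delta\cdot\big(\nabla H_r(h)-\nabla H_{r^k}(h^k)\big)\ge(r-r^k)\cdot\big(f(h)-f(h^k)\big)-Q^Cq|\Delta|^2 .$$
The gradient of $V$ is cocoercive, so
$$(r-r^k)\cdot\big(f(h)-f(h^k)\big)\ge\frac{|r-r^k|^2}Q-|r-r^k||\varphi_k|\ge-\frac Q4|\varphi_k|^2 .$$
Using $|\Delta|\le1$ and $|\varphi_k|\lesssim\rho\le q$, we arrive at
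$$\tfrac d{dt}|\Delta|^2\le-|\Delta|^2+Q^Cq^2 .$$
Since $\Delta(0)=0$, Gronwall's inequality, Step 2 and the bound on bad times give $|\Delta|^2\lesssim\rho^2$ on $[0,t_*]$. This is smaller than $\rho$, so $t_*=T$. Part (i) follows, and (7) follows at good times from (G1), (14) and (16).

**Step 4: the kernel.** Now let $\Delta=h-h^0$. By convexity, $r\cdot(f(h)-f(h^0))\ge-H(h^0)$. So at good times, (15) and (G1) give
$$\tfrac12\tfrac d{dt}|\Delta|^2=-|\Delta|^2-\Delta\cdot\nabla H_r(h)\le-(1-Q^Cq)|\Delta|^2+Q^Cn .$$
By Step 2, the integral of $Q^Cq$ over the good times of a unit interval is at most $\frac12$. Gronwall's inequality gives $|\Delta|^2\lesssim n$ on $[0,T]$. Together with part (i), this yields $\sum_j|\Delta_j|^4\lesssim\rho^2n$.

At a good time, Taylor's formula, (4) and (G3) now show that for every $v$,
$$\big|(\Phi(W)-\Phi(W^0))^\top v\big|^2\le2\sum_j|\nabla u_v(w_j^0)|^2|\Delta_j|^2+\frac{C\rho^2|v|^2}n\sum_j|\Delta_j|^4\lesssim\rho^2\,v^\top(K+I)v .$$
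Combined with the first part of (G3), this proves (6). ∎

## D Proof of Theorem 3.3

Regard the new inputs as additional rows of $X$ on which $V$ does not depend. The dynamics is unchanged, and (6) and (11) hold for the enlarged matrices. Let $\Pi$ be the projection onto the training coordinates and put $\lambda=\beta/n$. For prior covariance $S$, the posterior of the outputs is $\mathcal N(\lambda\Sigma\Pi y,\Sigma)$, where
$$\Sigma(S)=S^{1/2}\big(I+\lambda S^{1/2}\Pi S^{1/2}\big)^{-1}S^{1/2}=(I+\lambda S\Pi)^{-1}S .$$

**The covariance $\Sigma(K)$ is bounded.** Exchanging $x_i$ and $x_{n+i}$ independently with probability $\frac12$ preserves the law of the inputs. Given the unordered pairs, $K^{1/2}\Pi K^{1/2}$ is a sum of $n$ independent positive semidefinite matrices of norm at most $C$, with mean $K/2$. Apply F3 with $\omega=Q^3$ and $s=Q^2$. With probability at least $1-e^{-Q}$,
$$K^{1/2}\Pi K^{1/2}\succeq K/4-Q^3I.$$
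Since $\lambda\ge1/Q$, this implies $\|\Sigma(K)\|\le4Q^3$.

**The posterior is stable.** Let $W$ satisfy (6), and move $S$ along the segment from $K$ to $K_W$. With $N=I-\lambda\Sigma\Pi$, we have
$$\dot\Sigma=N(K_W-K)N^\top,\qquad NSN^\top=\Sigma-\lambda\Sigma\Pi\Sigma\preceq\Sigma .$$
Since $K+I\preceq2(S+I)$, it follows that $\|\dot\Sigma\|\lesssim\rho(1+\|\Sigma\|)^2$. Hence $\|\Sigma\|\lesssim1$ along the whole segment, and $\|\Sigma(K_W)-\Sigma(K)\|\lesssim\rho$.

The two posterior means are thus at distance $\lesssim\rho\sqrt n$. Using $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|^2\le\|\Sigma_1-\Sigma_2\|$, the two Gaussian posteriors are at squared Wasserstein distance $\lesssim\rho n$.

**The coupling.** For such $W$, F1 and data processing show that the conditional law of the outputs under $\nu_T$ is at squared Wasserstein distance $\lesssim\mathrm{KL}(\nu_T(\cdot|W),G(\cdot|W))$ from the Gaussian posterior for $K_W$. The other $W$ contribute negligibly by (5). Averaging over $W$ and using (11) gives a coupling with mean squared distance $\lesssim(\rho+1/T)n$. This is at most $\varepsilon n$ for large $C_1$. ∎
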